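# Infinite-Armed Bandits Are Multi-Fidelity Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference about the reservoir of an infinite-armed bandit, that is, the distribution from which the arm means are drawn. For Gaussian rewards and reservoir densities bounded above and below on an interval, we prove that this model is equivalent to a multi-fidelity bandit whose reward function is the density. Each model simulates the other exactly, at a constant factor in expected cost. This determines the largest possible gain from adaptive sampling: (a) one fixed design with $O(B^{3/2})$ pulls reproduces every adaptive algorithm with $B$ pulls, whatever the task, and (b) the exponent $3/2$ is optimal. It also gives tight cost complexities for nonlinear functionals. For an $s$-Hölder density, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-\max\{2,1+1/s\}})$ pulls for the entropy ($s\ne1$), $\Theta(\varepsilon^{-2-2/s})$ for the total variation distance to uniform, and $\Theta(\varepsilon^{-2-3/s})$ for the height of the mode.

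## 1 Introduction

The infinite-armed bandit (IAB) goes back to Berry et al. [1]. The learner has an unlimited supply of arms, whose means are drawn independently from an unknown *reservoir*. In each round it pulls a new arm or an old one and sees a noisy reward. Most of the literature looks for good arms [1, 6].

A second objective is to estimate a functional of the reservoir itself [17, 23]. Y. Wang et al. [23] asked how much online sampling gains over offline sampling for this objective. They treated the mean, quantiles, the maximum and the trimmed mean, all of which are conditional means between two quantiles. Their work leaves two general questions open. How large can the gain from adaptivity be, over all functionals? And what do functionals such as the entropy or the height of the mode cost?

The obstacle is that pulls are not independent experiments. The value of a pull depends on the arm's history, and an algorithm may keep many partly explored arms and return to them in any order.

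We remove this obstacle with the multi-fidelity multi-armed bandit (MF-MAB) [15], as analyzed by X. Wang et al. [22]. Their key idea is to treat each arm-fidelity pair as a separate experiment with a price. Each alternative is then charged at its most efficient fidelity, the one that maximizes the gap divided by the square root of the cost. We show that an IAB is such a model. Its "arms" are locations in the reservoir, and its fidelities are the resolutions at which the density is observed.

### 1.1 Contributions

In Section 3, we prove that the two models simulate each other exactly with constant overhead. The result needs no smoothness, and it covers every estimation, testing or decision problem about the reservoir. Two consequences follow. Returning to an old arm saves at most a constant factor. Also, any adaptive algorithm of cost $B$ can be replaced by one universal fixed design of cost $O(B^{3/2})$, and we prove a matching lower bound. The only earlier general bound that we know is the trivial $O(B^2)$.

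In Section 4, we use the equivalence to find the cost of three kinds of nonlinear functionals, up to constants in both accuracy and confidence. For two of them, adaptivity gives a polynomial gain. For the third, no lower bound based on a single pair of reservoirs is tight. One borderline case, $s=1$ for smooth integral functionals, is settled only up to a factor $\log^2(1/\varepsilon)$.

### 1.2 Related Works

Lee and Valiant [17] found the optimal cost of estimating the fraction of positive coins in a population. Their decomposition lemma reduces fully adaptive algorithms to single-coin ones when the goal is to distinguish two given reservoirs. It is the closest predecessor of our equivalence. It compares divergences for one pair, whereas we reproduce the entire output distribution for all reservoirs at once.

The same model appears in nested simulation. Broadie et al. [4] sample more heavily near a threshold, and our screening step borrows this idea. Giles and Haji-Ali [12] combine it with multilevel Monte Carlo [11] to estimate tail probabilities, and Crépey et al. [8] do so for quantiles. Recent work treats nested expectations [25], which are linear in the reservoir. Learning the whole reservoir in Wasserstein distance was studied in [21]. With a total budget $B$ its optimal rate is $B^{-1/3}$, and adaptivity does not improve it [24].

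When the means are observed without noise, smooth integral functionals have a rate that changes at $s=1/4$ [2, 3]. Density estimation is then asymptotically equivalent to a white noise model, under a lower bound on the density and a smoothness condition [19]. Our equivalence is in that spirit, but it concerns interactive experiments and is not asymptotic. The benefit of local access in Section 4 resembles that of conditional sampling in distribution testing [5].

Our proofs use Bernoulli factories [13, 18], rejection sampling with factory-made coins [9], and randomized telescoping sums [20].

## 2 Model

Fix known constants $0<\kappa<1<U$. Let $\mathcal F$ be the set of probability densities that vanish outside $[0,1]$ and satisfy $\kappa\le f\le U$ on $[0,1]$.

**Infinite-armed bandit.** The means $X_1,X_2,\dots$ are drawn i.i.d. from an unknown $f\in\mathcal F$. A pull of arm $i$ costs $1$ and returns an independent $N(X_i,1)$ reward. We write $\bar Y_n$ for the average of an arm's first $n$ rewards. An *adaptive* algorithm chooses its pulls and its stopping time using all past rewards. A *fixed design* sets the number of pulls of every arm in advance. These numbers may be unequal, so fixed designs include the offline algorithms of [23].

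**Multi-fidelity bandit.** Let $G_t$ denote convolution with the $N(0,t)$ density. The MF-MAB associated with $f$ has arms $y\in\mathbb R$ and fidelities $m\in\{0,1,2,\dots\}$. Put

$$\lambda^{(m)}=2^m,\qquad \mu_y^{(m)}=(G_{2^{-m}}f)(y).$$

A pull of $(y,m)$ costs $\lambda^{(m)}$ and returns an independent Bernoulli variable with mean $\mu_y^{(m)}/(2U)$. Thus a higher fidelity shows a less blurred version of $f(y)$ at a higher price.

In both models, algorithms may randomize, computation is free, and $\Lambda$ is the total cost. Constants in $O$, $\Omega$, $\Theta$ and $\lesssim$ may depend on $\kappa$ and $U$. For the results of Section 4 they may also depend on the smoothness class and the functional.

## 3 The Power of Adaptive Sampling

We first give a lower bound for fixed designs in Section 3.1. We then describe two simulation procedures in Section 3.2, analyze them in Section 3.3, and discuss an application in Section 3.4.

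### 3.1 Cost Complexity Lower Bound

**Theorem 3.1 (Lower bound for fixed designs).** *For every integer $K\ge1$ there are two reservoirs in $\mathcal F$ with the following properties. An adaptive algorithm distinguishes them with error probability at most $1/10$ at expected cost $O(K^2)$. Every fixed design that does so costs $\Omega(K^3)$.*

The proof is in Appendix B.1. The two reservoirs differ on an interval of width $1/K$. Seeing the difference takes about $K^2$ pulls of an arm in that interval, and a fixed design must spend as much on the arms outside it.

### 3.2 Algorithm Design

#### 3.2.1 Simulating a multi-fidelity pull

SIMULATE-A screens fresh arms for one whose mean is near $y$. Screening distorts the law of the survivors. However, the final average is a sufficient statistic, so the distortion is a known function of it and can be undone exactly.

> **Procedure TRIAL$(y,m)$**
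> 1. Put $N=2^{m+1}$ and $n_i=N2^{-i}$. Draw a fresh arm, and draw $R\ge0$ with $\mathbb P(R\ge r)=e^{-r^2/2}$.
> 2. For $i=m+1,m,\dots,1$: pull the arm until it has $n_i$ rewards, and return $0$ if $|\bar Y_{n_i}-y|>R/\sqrt N+2i/\sqrt{n_i}$.
> 3. Pull the arm until it has $N$ rewards, and return $0$ if $|\bar Y_N-y|>R/\sqrt N$.
> 4. Let $\rho$ be the conditional probability of passing line 2, given $R$ and $\bar Y_N$. Return $1$ with probability $1/(2\rho)$, and $0$ otherwise.
>
> **Procedure SIMULATE-A$(y,m)$**
> 1. Treat independent calls of TRIAL$(y,m)$ as flips of a coin.
> 2. Multiply its bias by $\sqrt{2^m/\pi}\,/U$ using Lemma A.1, and return one flip of the new coin.

#### 3.2.2 Simulating an infinite-armed bandit

Let $\pi_{n,z}(x)\propto e^{-n(x-z)^2/2}\mathbf 1_{[0,1]}(x)$. This is the posterior density of an arm's mean under the *uniform* reservoir, after $n$ rewards with average $z$. Define

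$$L_n(z)=\int \pi_{n,z}f\ \in[\kappa,U].$$

For $n=0$, the posterior is uniform and $L_0=1$.

SIMULATE-B keeps a list of rewards for each virtual arm, and never samples that arm's true mean. When the simulated algorithm asks for a reward beyond the end of a list, the list is extended as follows.

> **Procedure SIMULATE-B** (extends a list $Y_1,\dots,Y_n$)
> 1. Put $n'=\max\{1,2n\}$.
> 2. Draw $x\sim\pi_{n,\bar Y_n}$, and propose i.i.d. rewards $Y_{n+1},\dots,Y_{n'}\sim N(x,1)$.
> 3. Use MF-MAB pulls to flip a coin with bias $L_{n'}(\bar Y_{n'})/(2U)$.
> 4. On heads, append the proposal. On tails, discard it and go to line 2.

The posterior typically has width $1/\sqrt{n'}$, so the coin in line 3 needs a fidelity of cost about $n'$. The block contains at least $n'/2$ rewards, which makes the cost per reward constant.

### 3.3 Cost Complexity Upper Bound Analysis

**Theorem 3.2 (Equivalence).** *There is a constant $C=C(\kappa,U)$ such that:*

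*(a) SIMULATE-A turns every MF-MAB algorithm into an IAB algorithm;*

*(b) SIMULATE-B turns every IAB algorithm into an MF-MAB algorithm;*

*and in both cases, for every $f\in\mathcal F$, the law of the output is unchanged and the expected cost is multiplied by at most $C$.*

For $B\ge1$, define the fixed design $\mathcal D_B$ as follows. For each $m$ with $2^m\le B$, it draws $\lceil B2^{-m/2}\rceil$ arms and pulls each of them $2^{m+1}$ times.

**Theorem 3.3 (Upper bounds on the power of adaptivity).** *Consider any adaptive IAB algorithm, with cost $\Lambda$.*

*(a) There is an algorithm that never returns to an arm after leaving it and that, for every $f\in\mathcal F$, has the same output law and expected cost $O(\mathbb E_f[\Lambda])$.*

*(b) The design $\mathcal D_B$ costs at most $11B^{3/2}$. There is a randomized function of its data whose law, for every $f\in\mathcal F$, is within total variation distance $O(\mathbb E_f[\Lambda]/B)$ of the algorithm's output law.*

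The proofs are in Appendices B.2 and B.3.

**Remark 3.4 (Tightness).** By Theorem 3.3(b), a task solvable adaptively at expected cost $B$ is solvable by a fixed design at cost $O(B^{3/2})$, with an arbitrarily small constant added to the error probability. By Theorem 3.1, this order cannot be improved.

**Remark 3.5 (Some regularity is necessary).** Let an arm have mean $0$ with probability $1-\Delta^2$, and mean $\theta\in\{1,1-\Delta\}$ otherwise, where $\Delta$ is small. By convexity of the KL divergence, $n$ pulls of one arm carry divergence at most $n\Delta^4/2$. A fixed design therefore needs $\Omega(\Delta^{-4})$ pulls to find $\theta$. An adaptive algorithm needs $O(\Delta^{-2})$: it drops each arm whose average falls below $1/2$, and measures the first one that survives a large multiple of $\Delta^{-2}$ pulls. So for unrestricted reservoirs the trivial exponent $2$ is the right one.

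### 3.4 Application

Suppose a population of items is audited through repeated noisy ratings. **Arm:** an item. **Reward:** one rating. **Fidelity:** the resolution at which the distribution of item quality is examined. Theorem 3.3(b) says that the ratings can be collected once, before the question is known. The data then support any analysis that an adaptive auditor could have made with a budget of order $B$.

**Remark 3.6 (Binary ratings).** Fix $0<\alpha<\beta<1$. Theorem 3.2 and the adaptive bounds of Section 4 also hold when an arm with parameter $X$ gives Bernoulli rewards with mean $\alpha+(\beta-\alpha)X$. The constants then depend on $\alpha$ and $\beta$ as well. The proof is in Appendix B.4.

## 4 Nonlinear Functional Estimation with Fixed Confidence

Fix $s>0$ and $C_0>1$. Let $\mathcal F_s$ contain the densities in $\mathcal F$ whose $s$-Hölder norm on $[0,1]$ is at most $C_0$. The *cost complexity* of a functional $T$ is the least worst-case expected cost of an IAB algorithm that satisfies $\mathbb P_f(|\hat T-T(f)|>\varepsilon)\le\delta$ for all $f\in\mathcal F_s$.

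A *smooth integral functional* has the form $\int_0^1\Psi(f(x))\,dx$, with $\Psi\in C^3[\kappa,U]$ and $\Psi''(1)\ne0$. Examples are the entropy, the quadratic functional $\int f^2$, and the squared Hellinger distance to uniform.

### 4.1 Theoretical Cost Bounds

**Theorem 4.1 (Cost complexity of nonlinear functionals).** *The bounds in Table 1 hold for all sufficiently small $\varepsilon$ and all $\delta\le1/10$. For smooth integral functionals with $s=1$, the adaptive upper bound has an extra factor $\log^2(1/\varepsilon)$.*

**Table 1.** Cost complexity over $\mathcal F_s$.

| Functional | Adaptive algorithms | Fixed designs, $\delta=1/10$ |
|---|---|---|
| Smooth integral functional | $\Theta\big(\varepsilon^{-\max\{2,\,1+1/s\}}\log\frac1\delta\big)$ | $\Omega\big(\varepsilon^{-1-5/(4s)}\big)$ |
| Total variation, $\frac12\int_0^1\lvert f-1\rvert$ | $\Theta\big(\varepsilon^{-2-2/s}\log\frac1\delta\big)$ | $\Omega\big(\varepsilon^{-2-5/(2s)}\big)$ |
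| Height of the mode, $\max f$ | $\Theta\big(\varepsilon^{-2-3/s}\log\frac1\delta\big)$ | $\Omega\big(\varepsilon^{-2-3/s}\big)$ |

The proof is in Appendix C.

**Remark 4.2 (The most efficient fidelity).** A zero-mean bump of height $a$ and width $1/K$ changes $\mu_y^{(m)}$ by a gap $\Delta^{(m)}\lesssim a\min\{1,\lambda^{(m)}/K^2\}$. The index $\Delta^{(m)}/\sqrt{\lambda^{(m)}}$ of [22] therefore points to $\lambda^{(m)}\approx K^2$, and the bump has price $K^2/a^2$. For the height of the mode, all $K$ locations must be ruled out and their prices add, as in the lower bound of [22]. For an integral functional, a constant number of random locations suffices at the finest scale.

**Remark 4.3 (The smoothness threshold).** With noiseless means, the rate $\varepsilon^{-2}$ for smooth integral functionals begins at $s=1/4$ [2, 3]. In the IAB it begins at $s=1$. For $1<s<5/4$, adaptive sampling attains it and no fixed design does.

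**Remark 4.4 (Comparison with two-point bounds).** Two reservoirs whose mode heights differ by $2\varepsilon$ differ by that much at some point. The pointwise estimator of Appendix C.2 distinguishes them, at constant confidence, with cost $O(\varepsilon^{-2-2/s})$. So any argument based on one pair of reservoirs misses the last row of Table 1 by a factor $\varepsilon^{-1/s}$.

## 5 Future Directions

Screening is cheap because the means are one-dimensional. In dimension $d$, locating one arm in a given cell of width $\sigma$ requires drawing about $\sigma^{-d}$ arms. For $d>2$ this exceeds the $\sigma^{-2}$ pulls needed to resolve it, so a different equivalent model is needed.

It also remains to find the exact logarithmic factor at $s=1$, and matching upper bounds for the fixed-design column of Table 1.

# Supplementary Materials

## A Auxiliary Lemmas

We use Wald's identity throughout, in the following form. Suppose i.i.d. experiments are run in sequence, and the decision to run each one is made before seeing it. Then the expected total cost is the expected number of experiments times the expected cost of one.

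### A.1 Coins and kernels

**Lemma A.1 (Huber [13]).** *Let $c>0$ and $\eta\in(0,1)$ be known. There is a procedure that, given a coin of unknown bias $p$ with $cp\le1-\eta$, outputs an exact Bernoulli$(cp)$ variable using at most $9.5c/\eta$ flips in expectation.*

Huber proves this for $c>1$. For $c\le1$, flip the coin with probability $c$ and output $0$ otherwise.

**Lemma A.2.** *Let $M>1$ and $[\alpha,\beta]\subset(0,1)$ be known. If $|Z|\le M$ and $p=\mathbb EZ\in[\alpha,\beta]$, then an exact Bernoulli$(p)$ variable can be made from i.i.d. copies of $Z$. The expected number of copies is bounded in terms of $M,\alpha,\beta$.*

*Proof.* We use the subtraction trick of [18]. One copy of $Z$ gives a coin of bias $(1-p/M)/2$. Double this bias by Lemma A.1 with $\eta=\alpha/M$, and complement the result to get bias $p/M$. Then multiply by $M$, with $\eta=1-\beta$. ∎

**Lemma A.3 (Smooth kernels).** *Let $\sigma\in(0,1]$. Let $h$ be a compactly supported $C^4$ function with $\|h\|_1\le A$ and $\|h^{(4)}\|_1\le A\sigma^{-4}$. One randomly chosen MF-MAB pull, of expected cost at most $3\sigma^{-2}$, yields a variable $Z$ with $|Z|\le8AU$ and $\mathbb EZ=\int hf$.*

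*Proof.* Choose $m_0$ with $\sigma^{-2}\le2^{m_0}<2\sigma^{-2}$, and put $t_r=2^{-m_0-r}$. The operators $S_t=2G_t-G_{2t}$ satisfy $S_th\to h$ in $L^1$ as $t\to0$, and

$$S_t=G_t(2-G_t),\qquad S_t-S_{2t}=G_t(2+G_t)(1-G_t)^2.$$

Telescoping gives

$$h=\sum_{r\ge0}G_{t_r}w_r,\qquad w_0=(2-G_{t_0})h,\qquad w_r=(2+G_{t_r})(1-G_{t_r})^2h\quad(r\ge1).\tag{1}$$

The heat equation gives $\|(1-G_t)g\|_1\le\frac t2\|g''\|_1$. Applying this twice for $r\ge1$, we get $\|w_r\|_1\le3A4^{-r}$ for all $r\ge0$. Since $G_t$ is symmetric,

$$\int hf=\sum_r\int w_r(y)\,\mu_y^{(m_0+r)}\,dy.$$

Draw $r$ with probability $p_r=\frac34 4^{-r}$, and draw $y$ with density proportional to $|w_r|$. Pull $(y,m_0+r)$ and multiply the outcome by $2U\operatorname{sign}(w_r(y))\|w_r\|_1/p_r$. If $w_r=0$, output $0$. The result has the stated mean and bound. Its expected cost is at most $\sum_rp_r2^{m_0+r}\le3\sigma^{-2}$. ∎

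### A.2 Hard instances

Fix a nonzero $v\in C^\infty$ with compact support in $(0,1)$ and $|v'|\le1$. For an integer $K\ge1$, a height $a>0$ and $\omega\in[-1,1]^K$, define on $[0,1]$

$$V_\omega(x)=\frac aK\sum_{k=0}^{K-1}\omega_k\,v(Kx-k),\qquad f_\omega=1+V_\omega'.$$

Then $f_\omega\in\mathcal F$ if $a\le\min\{1-\kappa,U-1\}$. Also $f_\omega\in\mathcal F_s$ if $a\le c_0K^{-s}$, for a small constant $c_0$. We write $e_k$ for the unit vectors.

**Lemma A.4 (Information per unit cost).** *Consider an MF-MAB algorithm. Suppose that for each $i\le M$, some event determined by its output has probability at least $1-\delta$ under $f_\omega$ and at most $\delta$ under $f_{\omega^i}$. Then*

$$\mathbb E_{f_\omega}[\Lambda]\ \ge\ \frac{\kappa UM\log\frac1{2.4\delta}}{\big\|\sum_i(V_{\omega^i}-V_\omega)^2\big\|_\infty}.$$

*Proof.* Fix a pull $(y,m)$, and put $n=2^m$ and $V=V_{\omega^i}-V_\omega$. Let $\gamma$ be the $N(y,1/n)$ density. Then $\nu(dx)=n(x-y)^2\gamma(x)\,dx$ is a probability measure. Integration by parts and Cauchy–Schwarz give

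$$\Big(\int V'\gamma\Big)^2=\Big(\int V(x)\,n(x-y)\gamma(x)\,dx\Big)^2\le\Big(\int_0^1\gamma\Big)\,n\int V^2d\nu.$$

Under the alternative, the pull has mean $p'\in[\frac{\kappa}{2U}\int_0^1\gamma,\ \frac12]$. Since $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, the pull has KL divergence at most $\frac n{\kappa U}\int V^2d\nu$.

By the chain rule and data processing, as in [16, Lemma 1], the expected sum of these divergences over the run is at least $\mathrm{kl}(1-\delta,\delta)\ge\log\frac1{2.4\delta}$. Sum over $i$, noting that $\nu$ does not depend on $i$. ∎

**Lemma A.5 (Fixed designs).** *Consider tests based on a fixed design, with both error probabilities at most $1/10$.*

*(a) Testing $f_0$ against $f_{e_0}$ requires $\Lambda\gtrsim K^3/a^2$.*

*(b) Testing $f_0$ against all $f_\omega$ with $\omega\in\{\pm1\}^K$ requires $\Lambda\gtrsim K^{5/2}/a^2$.*

*Proof.* For an arm pulled $n$ times, the likelihood ratio of $f_\omega$ to the uniform density $f_0$ is $1+D_n^\omega$, where

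$$D_n^\omega=\int V_\omega'\,\pi_{n,\bar Y_n}=\mathbb E_{f_0}\big[nV_\omega(X)(X-\bar Y_n)\,\big|\,\bar Y_n\big].$$

The second equality is integration by parts. Hence $\mathbb E_{f_0}(D_n^\omega)^2\le n\|V_\omega\|_2^2$.

Let arm $i$ receive $n_i$ pulls, and define the positive semidefinite matrix $Q$ by $\omega^\top Q\omega'=\sum_i\mathbb E_{f_0}[D_{n_i}^\omega D_{n_i}^{\omega'}]$. The bumps have disjoint supports, so $\|Q\|_{\rm op}\lesssim\Lambda a^2/K^3$.

A test with the stated errors requires $\chi^2\ge1$ between the alternative and the null. In (a), $1+\chi^2\le\exp(\|Q\|_{\rm op})$. In (b), we mix over uniform signs, following [14]. For independent $\omega,\omega'$,

$$1+\chi^2\le\mathbb E\,e^{\omega^\top Q\omega'}\le\mathbb E\,e^{\|Q\omega'\|^2/2}\le e^{K\|Q\|_{\rm op}^2/2}.$$

Both claims follow. ∎

## B Proofs for the Power of Adaptive Sampling

### B.1 Proof of Theorem 3.1

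Take $f_0$ and $f_{e_0}$ with $a=\min\{1-\kappa,U-1\}$. Lemma A.5(a) gives the lower bound.

For $h(x)=Kv'(Kx)$, the integral $\int hf$ equals $0$ under $f_0$ and $a\int(v')^2$ under $f_{e_0}$. A constant number of uses of Lemma A.3 with $\sigma=1/K$ separates these values, at expected cost $O(K^2)$. Theorem 3.2(a), proved next, transfers this test to the IAB. ∎

### B.2 Proof of Theorem 3.2

#### B.2.1 Proof for SIMULATE-A

Write $n=2^m$, so $N=2n$.

**Step 1. TRIAL is well defined.** The vector $(\bar Y_{n_i}-\bar Y_N)_i$ is centered Gaussian with known covariance, and is independent of $(X,\bar Y_N,R)$. So $\rho$ does not depend on $f$. Coordinate $i$ has variance at most $1/n_i$. Whenever $|\bar Y_N-y|\le R/\sqrt N$, a union bound therefore gives

$$\rho\ge1-\sum_{i\ge1}2e^{-2i^2}\ge\tfrac12.$$

**Step 2. Compute its bias.** The factor $1/\rho$ cancels the probability of passing line 2. The average $\bar Y_N$ has density $G_{1/N}f$, so

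$$\mathbb P(\text{TRIAL}=1)=\tfrac12\,\mathbb E\,e^{-N(\bar Y_N-y)^2/2}=\tfrac12\sqrt{2\pi/N}\,(G_{2/N}f)(y)=\tfrac12\sqrt{\pi/n}\;\mu_y^{(m)}.$$

Multiplying by $\sqrt{n/\pi}/U$ gives exactly $\mu_y^{(m)}/(2U)\le1/2$. By Lemma A.1,

$$\mathbb E[\text{number of trials}]\le 11\sqrt n/U.\tag{2}$$

**Step 3. Bound its cost.** The density of $\bar Y_{n_i}$ is at most $U$. So checkpoint $i$ is passed with probability at most

$$2U\big(\mathbb E[R]/\sqrt N+2i/\sqrt{n_i}\big)\le7Ui/\sqrt{n_i}.$$

Passing it triggers $n_i$ further pulls. Hence the expected cost of a trial is at most $1+7U\sqrt N\sum_{i\ge1}i2^{-i/2}\le83U\sqrt n$.

By (2), each simulated pull has expected cost $O(\lambda^{(m)})$. Different calls use fresh arms and are independent. This proves (a).

#### B.2.2 Proof for SIMULATE-B

**Step 1. Build the coin.** Fix $n\ge1$ and $z\in\mathbb R$. Let $x_0$ be the point of $[0,1]$ nearest to $z$, and put

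$$d(z)=|z-x_0|,\qquad \sigma=\frac1{\sqrt n+n\,d(z)}.$$

In the variable $t=(x-x_0)/\sigma$, the posterior $\pi_{n,z}$ is proportional on $[0,1]$ to $e^{-q(t)}$, where

$$q(t)=b_1t+\tfrac12b_2^2t^2,\qquad b_1=n\sigma(x_0-z),\qquad b_2=\sqrt n\,\sigma,\qquad |b_1|+b_2=1.$$

For $x\in[-\sigma,1+\sigma]$ we have $b_1t\ge|b_1||t|-2$. Indeed, $t\ge-1$ when $b_1>0$, and $t\le1$ when $b_1<0$. Also $\frac12b_2^2t^2\ge b_2|t|-\frac12$. Thus $q(t)\ge|t|-\frac52$ on this interval. It follows that $e^{-q}$ and its first four derivatives in $t$ are $O((1+|t|)^4e^{-|t|})$ there.

The normalizer $\int_0^1e^{-q}dx$ is at least $\sigma/(2e)$. This is because $[0,1]$ contains an interval of length $\sigma/2$ with endpoint $x_0$, on which $q\le1$.

Extend the formula for $\pi_{n,z}$ beyond $[0,1]$, and multiply it by a smooth cutoff. Choose the cutoff to equal $1$ on $[0,1]$, to vanish outside $[-\sigma,1+\sigma]$, and to have $r$-th derivative $O(\sigma^{-r})$. The resulting function $h$ satisfies Lemma A.3 with an absolute constant $A$. Since $f$ vanishes outside $[0,1]$, we have $\int hf=L_n(z)$.

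Now apply Lemma A.2 to $Z/(2U)$. This gives an exact coin of bias $L_n(z)/(2U)$, at expected cost

$$O(c_n(z)),\qquad\text{where}\quad c_n(z)=n+n^2d(z)^2.$$

**Step 2. The simulation is exact.** The joint density of an arm's first $n$ rewards under $f$ equals their joint density under the uniform reservoir times $L_n(\bar Y_n)$. So the true conditional law of the next block is the proposal law reweighted by $L_{n'}/L_n$. This is the law of the accepted proposal. Different arms are independent in the IAB, so the simulated algorithm sees exactly the right process.

A proposal is accepted with probability $L_n/(2U)$. Given the past, the expected cost of one extension is therefore at most a constant times

$$\frac{2U}{L_n}\,\mathbb E_{\rm unif}[c_{n'}(\bar Y_{n'})\mid\text{past}]=2U\,\mathbb E_f\Big[\frac{c_{n'}(\bar Y_{n'})}{L_{n'}}\,\Big|\,\text{past}\Big]\le\frac{2U}\kappa\,\mathbb E_f[c_{n'}(\bar Y_{n'})\mid\text{past}].\tag{3}$$

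**Step 3. Sum over blocks.** By Step 2, we may evaluate (3) in the real IAB. Fix an arm with mean $X$, and let $\tau$ be the number of its rewards that the algorithm reads. Let $O_k$ be the event that block $k$, which brings the list to length $2^k$, is generated. Then

$$\sum_k2^k\mathbf 1_{O_k}\le4\tau.$$

Let $\xi_\ell$ be the sum of the noise variables in block $\ell$. It is centered Gaussian with variance at most $2^\ell$. It is independent of $O_\ell$, since the block is requested before any of it is seen.

Because $X\in[0,1]$, we have $2^kd(\bar Y_{2^k})\le\sum_{\ell\le k}|\xi_\ell|$. Split $|\xi_\ell|$ at the level $(k-\ell)2^{\ell/2}$ and apply Cauchy–Schwarz:

$$c_{2^k}(\bar Y_{2^k})\lesssim2^k+\sum_{\ell\le k}2^{k-\ell}\big(|\xi_\ell|-(k-\ell)2^{\ell/2}\big)_+^2.$$

A standard Gaussian $g$ satisfies $\mathbb E(|g|-b)_+^2\le e^{-b^2/2}$ for $b\ge0$. Using $O_k\subseteq O_\ell$ for $\ell\le k$, we obtain

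$$\sum_k\mathbb E\big[c_{2^k}(\bar Y_{2^k})\mathbf 1_{O_k}\big]\lesssim\sum_\ell2^\ell\,\mathbb P(O_\ell)\Big(1+\sum_{b=0}^\infty2^be^{-b^2/2}\Big)\lesssim\mathbb E[\tau].$$

Summing over arms and using (3) proves (b). ∎

### B.3 Proof of Theorem 3.3

Apply Theorem 3.2(b) and then Theorem 3.2(a). The resulting algorithm touches each real arm during a single call of TRIAL. This proves (a).

The design $\mathcal D_B$ costs at most

$$\sum_{m:\,2^m\le B}2^{m+1}(B2^{-m/2}+1)\le7B^{3/2}+4B\le11B^{3/2}.$$

Run the algorithm from (a), serving each trial at fidelity $m$ with an unused arm from group $m$ of the design. A trial reads at most $2^{m+1}$ rewards, so the stored rewards suffice. If a needed arm is unavailable, return an arbitrary output.

Couple this run with one that has unlimited groups for all $m$. In that run, let $\Lambda'$ be the MF-MAB cost and $A_m$ the number of trials at fidelity $m$. The two runs agree unless $\Lambda'>B$ or $\sum_m2^{m/2}A_m>B$. By (2), the last sum has expectation at most $11\,\mathbb E[\Lambda']$. Markov's inequality bounds the probability of disagreement by $12\,\mathbb E[\Lambda']/B\le12C\,\mathbb E_f[\Lambda]/B$. ∎

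### B.4 Proof of Remark 3.6

Put $p=\alpha+(\beta-\alpha)X$. It suffices to produce each kind of reward from a bounded expected number of rewards of the other kind, on the same arm.

**From coins to Gaussians.** Propose $t$ with density proportional to $e^{-t^2/2+t_+}$. Accept it if both of the following independent events occur.

- A Poisson$(|t|)$ number of flips are all heads, if $t>0$, or all tails, if $t\le0$.
- Among a Poisson$(1/2)$ number of pairs of flips, no pair shows two heads.

The acceptance probability is $e^{tp-t_+-p^2/2}$. So the accepted value is $N(p,1)$, and the overall acceptance rate is an absolute constant. Rescaling, averaging $\lceil(\beta-\alpha)^{-2}\rceil$ such values and adding independent Gaussian noise gives $N(X,1)$.

**From Gaussians to coins.** Take a compactly supported $C^4$ function $h$ equal to $\alpha+(\beta-\alpha)x$ on $[0,1]$. With $\sigma=1$, the argument for (1) also works in the supremum norm and gives $\|w_r\|_\infty\lesssim4^{-r}$. Draw $r$ with probability $p_r$, take $2^r$ fresh rewards, and output $w_r(\bar Y_{2^r})/p_r$. This variable is bounded, has mean $p$, and has expected cost $3/2$. Apply Lemma A.2. ∎

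## C Proofs for Nonlinear Functional Estimation

By Theorem 3.2, it suffices to prove the adaptive bounds in the MF-MAB. Put $p=2$ for smooth integral functionals. Put $p=1$ for total variation, where $\Psi(t)=|t-1|/2$, and for the height of the mode.

### C.1 Proof of the lower bounds in Theorem 4.1

Take $a=C_1\varepsilon^{1/p}$ with $C_1$ a large constant, and $K=\lfloor(c_0/a)^{1/s}\rfloor$.

**Integral functionals.** Let $\omega\in\{\pm1\}^K$. For total variation, $T(f_\omega)-T(f_0)=\frac a2\int|v'|$. For a smooth integral functional, since $\int v'=0$,

$$T(f_\omega)-T(f_0)=\tfrac12\Psi''(1)\,a^2\int(v')^2+O(a^3).$$

In both cases the difference exceeds $2\varepsilon$ in absolute value. Lemma A.4 with one alternative gives

$$\mathbb E[\Lambda]\gtrsim\frac{K^2}{a^2}\log\frac1\delta\asymp\varepsilon^{-(2+2/s)/p}\log\frac1\delta.$$

For fixed designs, Lemma A.5(b) gives $\Lambda\gtrsim\varepsilon^{-(2+5/(2s))/p}$.

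For the term $\varepsilon^{-2}$ in the smooth case, take instead $K=1$ and a small constant $a$. The map $t\mapsto\int\Psi(1+tv')$ has derivative $t\Psi''(1)\int(v')^2+O(t^2)$, which is bounded away from zero on $[a/2,a]$. Lemma A.4 with $\omega=\frac12$ and $\omega^1=\frac12+C_1\varepsilon$ gives $\mathbb E[\Lambda]\gtrsim\varepsilon^{-2}\log(1/\delta)$.

**Height of the mode.** Each of the $K$ densities $f_{e_k}$ has maximum $1+a\max v'>1+2\varepsilon$. Their bumps are disjoint, so $\|\sum_kV_{e_k}^2\|_\infty\lesssim a^2/K^2$. Lemma A.4 gives

$$\mathbb E[\Lambda]\gtrsim\frac{K^3}{a^2}\log\frac1\delta\asymp\varepsilon^{-2-3/s}\log\frac1\delta.\qquad∎$$

### C.2 Proof of the upper bounds in Theorem 4.1

For smooth integral functionals, replace $s$ by $\min\{s,2\}$, which does not change the claimed bound. Extend $\Psi$ to $\mathbb R$ with three bounded derivatives.

We use orthonormal wavelets on $[0,1]$ of sufficiently high order [7], with scaling functions $\phi_{jk}$ and wavelets $\psi_{jk}$ for $j\ge j_0$. Let $P_j$ be the projection onto the span of the $\phi_{jk}$, and put $\theta_{jk}=\int f\psi_{jk}$ and $a_j=2^{-js}$. We need the following standard properties.

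- Each basis function is supported in a subinterval of $[0,1]$ of length $O(2^{-j})$, and these intervals have bounded overlap at each level. Write $I_{jk}$ for the interval of $\psi_{jk}$.
- Each is $C^4$ on $[0,1]$, with $r$-th derivative $O(2^{j(r+1/2)})$.
- Each $\psi_{jk}$ is orthogonal to affine functions, and $P_{j+1}f-P_jf=\sum_k\theta_{jk}\psi_{jk}$.
- For $f\in\mathcal F_s$, we have $\|f-P_jf\|_\infty\lesssim a_j$ and $2^{j/2}|\theta_{jk}|\lesssim a_j$.

**Step 1. Local estimates.** Continue each basis function past an endpoint of $[0,1]$ by its fourth-order Taylor polynomial times a cutoff of width $2^{-j}$. Lemma A.3 then gives bounded unbiased observations of $2^{j/2}\int f\phi_{jk}$ and $2^{j/2}\theta_{jk}$, at expected cost $O(4^j)$. The same holds for $P_jf(x)$, which is a bounded combination of $O(1)$ of these numbers.

Average $\lceil a_j^{-2}\rceil$ observations. At expected cost $O(\Lambda_j)$, where $\Lambda_j=2^{j(2+2s)}$, we get unbiased estimates $\hat f_j(x)$ of $P_jf(x)$ and $\hat\theta_{jk}$ of $\theta_{jk}$. By Hoeffding's inequality and the last property above, uniformly in $x$ and $k$,

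$$\|\hat f_j(x)-f(x)\|_{L^4(\mathbb P)}\lesssim a_j,\qquad\|2^{j/2}\hat\theta_{jk}\|_{L^4(\mathbb P)}\lesssim a_j.\tag{4}$$

**Step 2. Increments for integral functionals.** Let $x$ be uniform on $[0,1]$, and put $T_j=\mathbb E\,\Psi(\hat f_j(x))$. By (4), $T_j\to T(f)$. We construct a variable $Z_j$, of expected cost $O(\Lambda_j)$, such that

$$\mathbb EZ_j=T_{j+1}-T_j,\qquad \mathbb EZ_j^2\lesssim a_j^{2p}.\tag{5}$$

For total variation, take $Z_j=\Psi(\hat f_{j+1}(x))-\Psi(\hat f_j(x))$. Then (5) follows from (4), since $\Psi$ is Lipschitz.

For smooth $\Psi$, let $\hat g(u)$ denote $\Psi'$ applied to a fresh copy of $\hat f_j(u)$. Let $\hat\ell_k$ be the affine function that interpolates $\hat g$ at the two endpoints of $I_{jk}$. With all estimates independent given $x$, set

$$Z_j=\Big[\Psi(\hat f_{j+1}(x))-\Psi(\hat f_j(x))-\hat g(x)\big(\hat f_{j+1}(x)-\hat f_j(x)\big)\Big]+\sum_{k:\,x\in I_{jk}}\hat\theta_{jk}\psi_{jk}(x)\big(\hat g(x)-\hat\ell_k(x)\big).$$

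Given $x$, the two terms containing $\hat g(x)$ have opposite expectations. The terms containing $\hat\ell_k$ have mean zero after integrating over $x$, because $\mathbb E\hat\ell_k$ is affine. This proves the first part of (5).

By Taylor's theorem, the bracket is bounded by a sum of products of two errors from (4). So its $L^2$ norm is $O(a_j^2)$. The function $\Psi'\circ f$ is $s$-Hölder with $s\le2$, so it is within $O(a_j)$ of its affine interpolant on $I_{jk}$. By (4), both $\hat g(x)-\hat\ell_k(x)$ and $\hat\theta_{jk}\psi_{jk}(x)$ then have $L^4$ norm $O(a_j)$. The sum has $O(1)$ terms, which proves the second part of (5).

**Step 3. Allocate the budget.** We use the multilevel allocation of [11]. By (5), $|T(f)-T_J|\lesssim a_J^p$. Choose $J$ with $2^J\asymp\varepsilon^{-1/(sp)}$ so that this bias is at most $\varepsilon/2$. Put

$$S=\sum_{j_0\le j<J}a_j^p\sqrt{\Lambda_j}=\sum_{j_0\le j<J}2^{j(1+s-sp)}.$$

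For each $j<J$, average $\lceil C_2\varepsilon^{-2}Sa_j^p/\sqrt{\Lambda_j}\rceil$ copies of $Z_j$. Add these averages to the average of $\lceil C_2\varepsilon^{-2}\rceil$ copies of $\Psi(\hat f_{j_0}(x))$.

The result has mean $T_J$ and variance $O(\varepsilon^2/C_2)$. For large $C_2$, it is within $\varepsilon$ of $T(f)$ with probability at least $3/4$. Its expected cost is

$$O(\varepsilon^{-2}S^2+\Lambda_J)=\begin{cases}O(\varepsilon^{-(2+2/s)/p})&\text{if }p=1,\text{ or }p=2\text{ and }s<1,\\ O(\varepsilon^{-2}\log^2(1/\varepsilon))&\text{if }p=2\text{ and }s=1,\\ O(\varepsilon^{-2})&\text{if }p=2\text{ and }s>1.\end{cases}$$

The median of $O(\log(1/\delta))$ independent runs has confidence $1-\delta$.

**Step 4. The height of the mode.** Choose $j$ with $2^j\asymp\varepsilon^{-1/s}$ and $\|f-P_jf\|_\infty\le\varepsilon/3$. Split $[0,1]$ into $2^j$ equal cells, and call the maximum of $P_jf$ on a cell its *value*. A value is an $O(1)$-Lipschitz function of $O(1)$ of the numbers $2^{j/2}\int f\phi_{jk}$. By Step 1, it can be estimated within $\eta$, with failure probability $\delta'$, at expected cost $O(4^j\eta^{-2}\log(2/\delta'))$.

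Run median elimination [10] on the cells. In round $r=1,\dots,j$, estimate every surviving value with

$$\eta_r=\frac{\varepsilon}{18}\Big(\frac34\Big)^r,\qquad\delta_r=\frac{\delta}{6}\,2^{-r},$$

and keep the better half.

The best surviving value drops by more than $2\eta_r$ only if the best cell is misestimated or every kept cell is. By Markov's inequality, this has probability at most $3\delta_r$. So with probability at least $1-\delta/2$, the last cell has a value within $\varepsilon/3$ of the best.

Estimate that value within $\varepsilon/3$, with failure probability $\delta/2$, and return the estimate. The expected cost is at most a constant times

$$4^j\sum_{r\ge1}2^{j-r}\Big(\frac{16}9\Big)^r\varepsilon^{-2}\Big(r+\log\frac1\delta\Big)\lesssim\varepsilon^{-2-3/s}\log\frac1\delta.\qquad∎$$
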